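# Belief Cycles and Mislearning under Costly Updating: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kominers, Mu, and Peysakhovich (2019) study a Bayesian with log utility who must pay a fixed cost to retain a signal. Their main result is that, for a suitable information structure and an open interval of priors, his beliefs almost surely fail to converge. Under another information structure, they almost surely settle near a false model whenever the cost is small and positive. We give short proofs of both results for every discount factor below one. Both proofs use the fact that an agent who correctly anticipates his own behavior expects to do at least as well as he would by never updating again. Given this inequality, cycling at any positive cost follows from two comparisons and requires no calculus.

## 1 Introduction

A Bayesian who retains every informative signal eventually learns the truth. Kominers, Mu, and Peysakhovich (2019), henceforth KMP, ask what happens when the agent sees each signal for free but must pay $c>0$ to keep it. They find that his beliefs can cycle forever (their Proposition 4) and can settle far from the truth however small the cost (their Proposition 5).

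KMP prove cycling by describing a myopic agent's behavior at every belief. They differentiate two decision-value functions, divide the beliefs into five regions, and use an asymmetry of relative entropy to rule out jumps between certain regions. They then sketch an extension to patient agents by adding a third, uninformative signal. The argument is written for $c<\log 2$. Their proof of mislearning builds on the same calculations and omits the details for patient agents.

We treat all discount factors at once. A sophisticated agent, meaning one who correctly anticipates his own behavior, does no worse than one who never updates (Lemma 1). So if he is nearly certain, he expects to lose almost nothing over the entire future. Now let signals be strong enough to turn near-certainty in one model into near-certainty in the other. A confirming signal is not worth $c$, because less than $c$ is at stake. A contrary signal is worth more than $c$, because ignoring it causes a large loss today. The agent therefore switches between two beliefs forever. This is the whole proof of cycling, and it covers every $c>0$.

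For mislearning, we combine the same lemma with a tangent-line bound. This gives an explicit information structure, depending only on the discount factor, under which the limiting probability of the truth is below $40c$ for all sufficiently small $c$. KMP's remaining results take a few lines each, so we include them. Our Propositions 1–5 carry the same numbers as theirs.

KMP describe the patient agent's objective informally. In our main text he evaluates the future with his current posterior, as in their definition of decision value. Their appendix suggests a second reading, under which we also prove the dynamic results. Section 4.1 explains this reading and shows how far sophistication can be relaxed.

### 1.1 Related Literature

The model, the qualitative results, and both families of signal distributions are due to KMP, whose proofs are the only earlier ones we know. We also borrow three of their ideas: that contrary evidence is more valuable than confirming evidence, that a run of strong signals can force mislearning, and that never updating is a useful benchmark. They use that benchmark for belief traps. Our contributions are to make it the basis of all three dynamic results, to confine the cycle to two nearly certain beliefs, and to bound continuation losses uniformly in the cost (Lemma 2). We do not rely on any of their lemmas.

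Lemma 1 adapts a standard policy comparison from discounted dynamic programming (Blackwell (1965)). The integral formula in Section 3 is also standard; see Reid and Williamson (2011) for such representations.

Similar behavior arises from other frictions. Nyarko (1991) obtains cycles from misspecification. In Hellman and Cover (1970) and Wilson (2014), agents with finite memory disregard weak evidence. Compte (2023) shows that censoring weak evidence favors theories whose support is rare but strong, which is also the force behind Proposition 5.

## 2 Baseline Setup

There are finite sets of outcomes $\Omega$, models $\Theta\subset\Delta(\Omega)$, and signals $S$. Under model $\theta$, signals are independent across periods, and $s$ has probability $\lambda(\theta)[s]$. An **information structure** specifies the outcome and signal distributions. Every structure we consider has full support, meaning that $\lambda(\theta)[s]>0$ for all $\theta$ and $s$. We put $M=1/\min_{\theta,s}\lambda(\theta)[s]$. The prior $p_0$ gives the true model positive probability.

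An agent with belief $p$ who sees $s$ has posterior

$$q(\theta)=\frac{p(\theta)\lambda(\theta)[s]}{P_p(s)},\qquad P_p(s)=\sum_\theta p(\theta)\lambda(\theta)[s].$$

He either **accepts** the signal, paying $c>0$ and retaining $q$, or **rejects** it, forgetting it and retaining $p$. Nothing else changes his belief. We write $p_t$ for the belief retained in period $t$ and $\delta\in[0,1)$ for the discount factor.

Having retained a belief $r$, the agent divides one unit of assets among the outcomes. His utility is the natural logarithm of the amount placed on the realized outcome. Since relative entropy $D(\cdot\|\cdot)$ is nonnegative, his optimal allocation is $r^\Omega=\sum_\theta r(\theta)\theta$. Under model $\theta$, his **loss** relative to knowing $\theta$ is $\ell_\theta(r)=D(\theta\|r^\Omega)$. Because $r^\Omega\ge r(\theta)\theta$,

$$0\le \ell_\theta(r)\le-\log r(\theta).\tag{1}$$

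The upper bound is an equality when *the outcome equals the model*, that is, when the models are distinct point masses.

Write $\ell(q,r)=\sum_\theta q(\theta)\ell_\theta(r)$ and $H(r)=-\sum_\theta r(\theta)\log r(\theta)$, omitting terms with zero weight. When there are two models $a$ and $b$, we take $a$ to be true, identify a belief with the probability it gives $a$, and set $m(p)=p(1-p)$.

## 3 Single-Period Costly Updating

The proof of cycling does not use this section.

**Proposition 1.** *When $\delta=0$, the gain from accepting a signal, before paying $c$, is $D(q^\Omega\|p^\Omega)$.*

*Proof.* The gain is $\ell(q,p)-\ell(q,q)=\sum_\omega q^\Omega(\omega)\log\big(q^\Omega(\omega)/p^\Omega(\omega)\big)$. $\square$

For Bernoulli distributions, integrating $\frac qz-\frac{1-q}{1-z}=\frac{q-z}{m(z)}$ gives

$$D(q\|p)=\int_p^q\frac{q-z}{m(z)}\,dz.\tag{2}$$

If the odds of $z$ are $\rho$ times those of $p$, then $m(z)/m(p)=\rho/(1-p+\rho p)^2$ lies between $\rho$ and $1/\rho$. Hence, when the odds of $p$ and $q$ differ by a factor of at most $2$, we have $q(\theta)\le2p(\theta)$ for both models, and

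$$\frac{m(p)}2\le m(q)\le 2m(p),\qquad \frac{(q-p)^2}{4m(p)}\le D(q\|p)\le\frac{(q-p)^2}{m(p)}.\tag{3}$$

Formula (2) also gives KMP's result on rare events. There are two outcomes, and the safe one has probability $.99$ under $a$ and $.8$ under $b$.

**Proposition 2.** *In this example, let $\delta=0$, $\frac12<p<1$, and $1-p\le q<p$. The gain from updating $p$ to $q$ strictly exceeds the gain from updating $1-p$ to $1-q$.*

*Proof.* Put $x=.8+.19q$, $y=.8+.19(1-p)$, and $d=.19(p-q)$, so that $x\ge y>\frac12$. The function $w=1/m$ is strictly increasing on $[\frac12,1)$. By (2), the two gains satisfy

$$D(x\|x+d)=\int_0^d u\,w(x+u)\,du\ge\int_0^d u\,w(y+u)\,du>\int_0^d(d-u)\,w(y+u)\,du=D(y+d\|y).$$

The strict inequality holds because the difference equals $\int_0^d(2u-d)\,[w(y+u)-w(y+\tfrac d2)]\,du>0$. $\square$

## 4 Belief Dynamics

A patient agent needs a **forecast** for each belief $r$ that he might retain. This is a possibly random rule specifying which later signals will be accepted. Forecasts may change from period to period, although our notation suppresses this.

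Let $r_0=r,r_1,r_2,\dots$ be the beliefs that the forecast generates, and let $u_t$ indicate acceptance $t$ periods from now. Define

$$L_\theta(r)=\mathbb E_\theta\Big[\sum_{t\ge0}\delta^t\ell_\theta(r_t)+c\sum_{t\ge1}\delta^tu_t\Big],\qquad L(q,r)=\sum_\theta q(\theta)L_\theta(r).\tag{4}$$

Then $L_\theta(r)\ge\ell_\theta(r)\ge0$. Also, $L_\theta(r)$ is finite when $r(\theta)>0$, since $\ell_\theta(r_t)\le-\log r(\theta)+t\log M$.

The **decision value** of a signal $s$ that takes $p$ to $q$ is

$$V(p,s)=L(q,p)-L(q,q).\tag{5}$$

The agent accepts if $V(p,s)>c$ and rejects if $V(p,s)<c$. Ties may be broken in any way.

**Definition 1.** *The agent is **sophisticated** if he accepts $s$ at $p$ with some probability $\sigma(p,s)$, forecasts that his later selves will follow $\sigma$, and $\sigma$ obeys the acceptance criterion above.*[^1]

**Lemma 1.** *For a sophisticated agent and every belief $r$,*

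$$L(r,r)\le\frac{\ell(r,r)}{1-\delta}\le\frac{H(r)}{1-\delta}.\tag{6}$$

*Proof.* Let $q_s$ be the posterior from $r$ after $s$. The next self chooses the smaller of two losses, and $\sum_sP_r(s)q_s=r$. Therefore

$$\begin{aligned}L(r,r)&=\ell(r,r)+\delta\sum_sP_r(s)\min\{c+L(q_s,q_s),\,L(q_s,r)\}\\&\le\ell(r,r)+\delta\sum_sP_r(s)L(q_s,r)=\ell(r,r)+\delta L(r,r).\end{aligned}$$

Rearrange and apply (1). $\square$

We use sophistication only through (6). Propositions 3–5 thus hold for any forecasts satisfying (6), including those of an agent who wrongly expects never to update again.

A **belief trap** is a belief at which every signal is rejected.

**Proposition 3.** *For a sophisticated agent facing a full-support information structure, every $p$ with $H(p)<(1-\delta)c/M$ is a belief trap. In particular, so is every belief close enough to a point mass.*

*Proof.* Since $q(\theta)\le Mp(\theta)$ for all $\theta$, we have $V(p,s)\le L(q,p)\le ML(p,p)<c$ by (6). $\square$

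We now come to the main result.

**Proposition 4.** *Fix any $c>0$ and $\delta\in[0,1)$. There are an information structure and a nonempty open interval $J\subset(0,1)$ with the following property. If a sophisticated agent has prior $p_0\in J$, then almost surely $p_t$ takes exactly two values, each infinitely often. In particular, $p_t$ almost surely has no limit.*

*Proof.* Take two models, and let the outcome equal the model. Call a belief *confident* if its odds in favor of one model exceed $k$. Choose $k\ge e^{3c}$ so large that every confident $r$ has $H(r)<(1-\delta)c/2$. By (6),

$$L(r,r)<c/2\quad\text{for every confident }r.\tag{7}$$

Use the following signals.

| Signals/Models | $a$ | $b$ |
|---|---|---|
| $A$ | $k^3/(1+k^3)$ | $1/(1+k^3)$ |
| $B$ | $1/(1+k^3)$ | $k^3/(1+k^3)$ |

Let $J$ consist of the beliefs whose odds in favor of $a$ lie in $(k,k^2)$. Signal $B$ takes $p_0\in J$ to a belief $p'$ whose odds in favor of $b$ lie in $(k,k^2)$. Signal $A$ takes $p'$ back to $p_0$. Suppose the current belief $p$ is $p_0$ or $p'$, and let $q$ be the posterior.

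*A confirming signal is rejected.* The favored model already has probability above $\frac12$, and the other model loses probability. So $q(\theta)\le 2p(\theta)$ for both models, and (7) gives

$$V(p,s)\le L(q,p)\le2L(p,p)<c.$$

*A contrary signal is accepted.* Here $q$ is confident in a model $\theta$ with $p(\theta)<1/k$. Counting only today's loss in $L(q,p)$ and applying (7) to $q$ gives

$$V(p,s)\ge q(\theta)\log\frac1{p(\theta)}-L(q,q)>\frac12\log k-\frac c2\ge c.$$

Thus $p_t=p_0$ when the period-$t$ signal is $A$, and $p_t=p'$ when it is $B$. Almost surely, both signals occur infinitely often. $\square$

For mislearning, we again let the outcome equal the model. We set $\epsilon=(1-\delta)^2/2000$ and use the following signals.

| Signals/Models | $a$ | $b$ |
|---|---|---|
| $A$ | $1-\epsilon$ | $1-2\epsilon$ |
| $B$ | $\epsilon$ | $2\epsilon$ |

Evidence for the truth is frequent but very weak, while evidence against it is rare and halves the odds. As beliefs approach either extreme, the agent stops paying for $A$ before he stops paying for $B$.

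**Proposition 5.** *Fix $\delta\in[0,1)$ and the information structure above. If $0<p_0<1$ and $0<c\le m(p_0)/20$, then a sophisticated agent's belief in the true model converges almost surely to a limit below $40c$. Hence, for every $\eta>0$ and all sufficiently small $c>0$,*

$$\operatorname{prob}\Big(\lim_{t\to\infty}p_t<\eta\Big)=1.$$

*Proof.* Let $R_\theta(r)=L_\theta(r)-\ell_\theta(r)/(1-\delta)$ be the effect of all later updating, and let $\gamma=1/1000$. The following bound has a short proof, given in the appendix.

**Lemma 2.** *Under this information structure, (6) implies $|r(\theta)R_\theta(r)|\le\gamma\, m(r)$ for both models, every $r\in(0,1)$, and every $c>0$.*

By (5),

$$V(p,s)=\frac{D(q\|p)}{1-\delta}+\sum_\theta q(\theta)R_\theta(p)-\sum_\theta q(\theta)R_\theta(q).$$

Each signal changes the odds by a factor of at most $2$, so $q(\theta)\le2p(\theta)$ and $m(q)\le2m(p)$. By Lemma 2, each sum has absolute value at most $4\gamma m(p)$.

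Bayes' rule gives $|q-p|=\epsilon\, m(p)/P_p(s)$. This is at least $m(p)/2$ after $B$ and at most $2\epsilon\, m(p)$ after $A$. By (3),

$$V(p,B)\ge\Big(\frac1{16}-8\gamma\Big)m(p),\qquad V(p,A)\le\Big(\frac{4\epsilon^2}{1-\delta}+8\gamma\Big)m(p)\le9\gamma\, m(p).$$

With $\kappa=1/20$, we conclude that

$$V(p,B)>\kappa\, m(p)\quad\text{and}\quad V(p,A)<\tfrac12\kappa\, m(p)\qquad\text{for all }p\in(0,1).\tag{8}$$

The set $I=\{p:\kappa m(p)\ge c\}$ contains $p_0$ and has the form $[v,1-v]$ with $0<v\le\frac12$. By (8), signal $B$ is accepted throughout $I$. If $A$ is accepted at $p$, then $\kappa m(p)>2c$, so both $p$ and its posterior lie in $I$ by (3). The belief can therefore leave $I$ only downward, and afterward it never rises.

Choose $n$ with $2^n>((1-v)/v)^2$. Each accepted $B$ halves the odds, so $n$ consecutive $B$ signals take any belief in $I$ below $v$. Such a run occurs almost surely. From then on $p_t$ is nonincreasing, and its limit is below $v\le2m(v)=2c/\kappa=40c$. $\square$

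### 4.1 Discussion

In (4), the agent evaluates all future periods with his present posterior. In proving their Proposition 3, KMP instead evaluate each period with the posterior held in that period. To formalize this reading, put $U(q,r)=-\sum_\omega q^\Omega(\omega)\log r^\Omega(\omega)$ and $h(r)=U(r,r)$. Let $W$ be the bounded solution of

$$W(r)=\delta\sum_sP_r(s)\min\{c+h(q_s)+W(q_s),\;U(q_s,r)+W(r)\}.\tag{9}$$

The **recursive agent** uses the decision value $V(p,s)=D(q^\Omega\|p^\Omega)+W(p)-W(q)$.

KMP also remark that the existence of traps and cycles does not depend on the agent's forecasts. This is correct if he ignores later updating costs. If he counts them, some restriction such as (6) is needed. The next result, which Propositions 1–5 do not use, collects these variants.

**Proposition 6.** *Fix $\delta\in[0,1)$.*

*(i) For the recursive agent, beliefs close enough to a point mass are traps, and the conclusion of Proposition 4 holds. Moreover, there are an information structure and $\kappa>0$, depending only on $\delta$, such that $p_t$ converges almost surely to a limit below $2c/\kappa$ whenever $0<c\le\kappa m(p_0)$.*

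*(ii) If forecasts are arbitrary and later costs are omitted from (4), then beliefs close enough to a point mass are traps, and the conclusion of Proposition 4 holds.*

*(iii) Suppose later costs are counted, there are two models, $\delta>\frac12$, and $c>(\log2)/(2\delta-1)$. Then some forecasts lead the agent to accept every informative signal, so that his beliefs are those of a costless Bayesian.*

## 5 Conclusion

The long-run failures found by KMP can be established without solving the agent's dynamic problem. The comparison with never updating shows that a confident agent has little at stake, which gives traps and, with strong signals, a two-point cycle. When strong signals are rare, the same comparison bounds the effect of later updating uniformly in the cost, which gives mislearning. These arguments leave open the characterization of optimal updating under general information structures.

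## A Proofs Omitted from the Main Text

### Proof of Lemma 2

Fix $\theta$, and let $x_t$ be the log odds that $r_t$ gives to $\theta$. If $\theta=a$, then $x_t$ rises by at most $\log\frac{1-\epsilon}{1-2\epsilon}\le2\epsilon$ per period. If $\theta=b$, it rises only after $B$, which has probability $2\epsilon$, and then by at most $\log 2<1$. In both cases $\mathbb E_\theta[x_t-x_0]\le2\epsilon t$.

The loss $\ell_\theta(r_t)=\log(1+e^{-x_t})$ is convex in $x_t$, so it lies above its tangent at $x_0$:

$$\ell_\theta(r_t)-\ell_\theta(r)\ge-(1-r(\theta))(x_t-x_0).$$

Take expectations, sum with discounting, and drop the nonnegative updating costs. This gives

$$r(\theta)R_\theta(r)\ge-m(r)\sum_{t\ge0}2\epsilon t\delta^t\ge-\frac{2\epsilon}{(1-\delta)^2}\,m(r)=-\gamma\, m(r).$$

By (6), the numbers $r(a)R_a(r)$ and $r(b)R_b(r)$ have a nonpositive sum. Since each is at least $-\gamma m(r)$, each is also at most $\gamma m(r)$. $\square$

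### Proof of Proposition 6

**(i)** The function $r\mapsto U(q_s,r)$ is continuous on $\Delta(\Theta)$. This includes the boundary, because $q_s^\Omega\le Mr^\Omega$ and $z\log z\to0$ as $z\to0$. The right side of (9) is thus a contraction on bounded functions that preserves continuity and nonnegativity. So $W$ is well defined, continuous, and nonnegative. Each $V(\cdot,s)$ is then continuous and vanishes at point masses, which gives the traps.

Taking the second entry of each minimum in (9) yields

$$W(r)\le\frac{\delta h(r)}{1-\delta}.\tag{10}$$

When the outcome equals the model, set $L_\theta(r)=\ell_\theta(r)+W(r)$. Then $L_\theta\ge\ell_\theta$, and (5) and (6) hold. The proof of Proposition 4 uses nothing else.

For mislearning, the case $\delta=0$ is Proposition 5, so let $\delta>0$. Keep the signal table of that proposition, with $\epsilon\le\frac14$ to be chosen. Take two outcomes, the first having probability $\frac13$ under $a$ and $\frac14$ under $b$. Then $h'(r)$ lies between $(\log2)/12$ and $(\log3)/12$, and hence in $[\frac1{20},1]$.

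Iterate (9) from $r$ along the minimizing choices. Let $q_t$ be the posterior in period $t$, and let $N_t$ count the $B$ signals up to that period. The odds of $q_t$ are at least $2^{-N_t}$ times those of $r$, so $r-q_t\le m(r)(2^{N_t}-1)$. The period-$t$ loss is at least

$$U(q_t,r_t)\ge h(q_t)\ge h(r)-m(r)(2^{N_t}-1).$$

Signal $B$ always has conditional probability at most $2\epsilon$, so $\mathbb E[2^{N_t}]\le(1+2\epsilon)^t$. Therefore

$$W(r)\ge\frac{\delta h(r)}{1-\delta}-\gamma' m(r),\qquad\gamma'=\sum_{t\ge1}\delta^t\big((1+2\epsilon)^t-1\big),\tag{11}$$

and $\gamma'\to0$ as $\epsilon\to0$.

After $B$, we have $h(p)-h(q)\ge(p-q)/20\ge m(p)/40$. After $A$, we have $h(q)\ge h(p)$. In that case the log-sum inequality and (3) also give $D(q^\Omega\|p^\Omega)\le D(q\|p)\le4\epsilon^2m(p)$. By (10) and (11),

$$V(p,B)\ge\Big(\frac{\delta}{40}-\gamma'\Big)m(p),\qquad V(p,A)\le(4\epsilon^2+2\gamma')\,m(p).$$

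For small $\epsilon$, this is (8) with $\kappa=\delta/50$. The two paragraphs following (8) now give a limit below $2c/\kappa$.

**(ii)** In each period, the ratio $r_t(\theta')/r_t(\theta)$ is multiplied by either $1$ or $\lambda(\theta')[s]/\lambda(\theta)[s]$. It is thus multiplied by at most their sum, whose mean under $\theta$ is $2$. Summing over $\theta'\neq\theta$ and using (1) and Jensen's inequality, we obtain

$$L(r,r)\le g(r):=\sum_{t\ge0}\delta^t\sum_\theta r(\theta)\log\Big(1+2^t\,\frac{1-r(\theta)}{r(\theta)}\Big).$$

Each inner sum is at most $t\log2+\log|\Theta|$ and tends to zero as $r$ approaches a point mass. By dominated convergence, so does $g(r)$. Since $g$ does not depend on the signal distributions, it can replace $H/(1-\delta)$ in the proofs of Propositions 3 and 4.

**(iii)** Let each self forecast that all later signals will be accepted if he keeps his current belief, and that none will be accepted if he changes it. Whenever $q\ne p$,

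$$V(p,s)\ge\frac{\delta c}{1-\delta}-\frac{H(q)}{1-\delta}\ge\frac{\delta c-\log2}{1-\delta}>c.\qquad\square$$

[^1]: Sophisticated rules exist, although our proofs do not use this fact. The rules form a product of unit intervals. Each finite $L_\theta(r)$ is a uniform limit of polynomials in finitely many coordinates of $\sigma$, so it is continuous in the product topology. The correspondence taking a rule to its optimal replies therefore has a closed graph and nonempty convex values. Any such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Glicksberg (1952)).
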